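# Tight Bounds on the Weight Update of Lifted Proximal Operator Machines with a Black-Box Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The lifted proximal operator machine (LPOM) of Li et al. updates the weights of a neuron by solving a convex problem. The activation in this problem is an arbitrary non-decreasing Lipschitz function, accessed only through its values. Their solver has error $O(k^{-2})$ after $k$ passes, where a pass evaluates the activation once for each of $m$ samples. We determine how far this can be improved by deterministic methods that know the data, compute for free, and evaluate the activation at any $m$ points per pass. For every $m$ and every sufficiently small normalized error $\varepsilon$, the optimal worst-case number of passes is

$$\Theta\left(\min\left\{\frac1{\sqrt\varepsilon},\ \frac{\log(m/\varepsilon)}{\log\left(2+\log m/\log(1/\varepsilon)\right)}\right\}\right).$$

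Thus the rate $k^{-2}$ is optimal for the first $\Theta(\log m/\log\log m)$ passes, and it can be beaten afterwards. The lower bound hides an entire chain of variables in one univariate function, and it holds even if derivatives of the activation are available. The new upper bound uses eight passes and one linear program per iteration.

**Index Terms**—Lifted proximal operator machines, oracle complexity, lower bounds, separable convex optimization, generalized linear models.

## 1 Introduction

Lifted methods train a neural network by treating its activations as variables and penalizing the layer equations [1], [2], [3]. Among them, the lifted proximal operator machine (LPOM) of Li et al. [1] is notable for its generality. One solver serves all non-decreasing Lipschitz activations $\phi$, because it never calls the derivative, inverse, or integral of $\phi$.

For the weight update, Li et al. prove the rate $O(k^{-2})$ [1, Theorem 4]. Each iteration applies $\phi$ to one vector of pre-activations and multiplies the residual by the pseudo-inverse of the data matrix. We ask whether another method with the same access to $\phi$ could do better.

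The classical optimality of accelerated gradient methods does not answer this question. Its proof hides directions in a high-dimensional space. In LPOM the data matrix is given, and the only unknown is a function of one variable. One might therefore expect a kind of simultaneous bisection to reach error $\varepsilon$ in $O(\log(1/\varepsilon))$ passes. We show that this is true when the batch size $m$ is polynomial in $1/\varepsilon$ and false in general.

We obtain three results. All concern deterministic methods and a worst-case black-box activation, and none charges for arithmetic.

- We construct instances on which every method has error $\Omega(k^{-2})$ after $k\ge2$ passes, provided that $m\ge k^{Ck}$ for an absolute constant $C$. So [1, Theorem 4] is optimal among guarantees that do not depend on the batch size. The construction also gives a lower bound for smaller batches.
- We give a method that needs $\log m/\log\nu+O(\nu\log(1/\varepsilon))$ passes, for any $\nu\ge12$. It requires no strong convexity and no bound on the condition number of the data.
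- We prove matching bounds, up to absolute constants, for all $m$ and all sufficiently small $\varepsilon$. Table 1 lists three regimes.

TABLE 1
Passes needed for normalized error $\varepsilon$.

| Batch size | Guarantee of [1] | Deterministic optimum |
|---|---|---|
| $\log m\ge\varepsilon^{-1/2}\log\frac1\varepsilon$ | $O(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |
| $\log^2\frac1\varepsilon\le\log m\le\varepsilon^{-1/2}\log\frac1\varepsilon$ | $O(\varepsilon^{-1/2})$ | $\Theta(\log m/\log\log m)$ |
| $m\le1/\varepsilon$ | $O(\varepsilon^{-1/2})$ | $\Theta(\log\frac1\varepsilon)$ |

## 2 Related Work

Throughout, norms are Euclidean and logarithms are natural. We write $\mathbf 1_e$ for the coordinate vector with index $e$.

With the activations fixed, LPOM updates layer $i$ by solving [1, Eq. (31)]

$$\min_W\ \mathbf 1^T\tilde g(WX^i)\mathbf 1-\langle X^{i+1},WX^i\rangle,\qquad\tilde g(t)=\int_0^t\phi .$$

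The rows of $W$ decouple. With $A=(X^i)^T\in\mathbb R^{m\times d}$, the problem for one row is

$$\min_w\ G(w)=\sum_{j=1}^m\tilde g\big((Aw)_j\big)-\langle y,Aw\rangle.\tag{1}$$

Suppose that $\phi$ is $\beta$-Lipschitz and that a minimizer $w^*$ satisfies $\|A(w^*-w^0)\|\le R$, where $w^0$ is the starting point. Then $G(w^0)-G(w^*)\le\beta R^2/2$. By [1, Theorem 4], their variant of the accelerated method of Beck and Teboulle [4] finds, within $k$ passes, a point $\hat w$ with

$$G(\hat w)-G(w^*)\le4\beta R^2/k^2.\tag{2}$$

For general smooth convex functions, this rate is optimal by the results of Nemirovski and Yudin [5] and Nesterov [6]. Woodworth and Srebro [7] and Arjevani and Shamir [8] treat finite sums, and Ouyang and Xu [9] treat affine constraints. These bounds either restrict the iterates or hide the linear forms in the objective. Neither is done here. We retain the resisting oracle of [5] and the geometrically decaying chain of [6], but the chain must be hidden in a different way.

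Problem (1) is a separable convex program in $u=Aw$. Meyer [10], Hochbaum and Shanthikumar [11], and Chubanov [12] solve such programs through sequences of linear problems. Iterative refinement [13], [14] obtains linear convergence from local models that are accurate up to a constant factor. Our upper bound builds on both ideas. Its new ingredient keeps the model accurate with a constant number of evaluations per coordinate and iteration.

The closest oracle bounds that we know are those of Dong et al. [15]. For sums of convex Lipschitz functions with total effective dimension $m$, they prove that $O(m\log(m/\varepsilon))$ subgradient calls suffice and that $\Omega(m\log(1/\varepsilon))$ are necessary. They count adaptively chosen calls rather than rounds. For smooth univariate terms, our method stays within the same order of calls and uses only $O(\log(m/\varepsilon))$ rounds. Their lower bound corresponds to $\Omega(\log(1/\varepsilon))$ passes, whereas ours reaches $\Omega(\varepsilon^{-1/2})$.

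## 3 Pass Complexity of the Weight Update

This section fixes the model and states the main theorem.

### 3.1 The Model

An *instance* consists of data $(A,y,w^0,\beta,R)$ and a non-decreasing $\beta$-Lipschitz function $\phi$, such that (1) has a minimizer with $\|A(w^*-w^0)\|\le R$. The dimension $d$ is arbitrary.

A *method* receives the data. In each *pass* it chooses at most $m$ real numbers, called queries, and receives the value of $\phi$ at each. The queries and the output $\hat w$ are arbitrary deterministic functions of the data and the earlier answers.

Let $N(m,\varepsilon)$ be the least number of passes with which some method guarantees

$$G(\hat w)-G(w^*)\le\varepsilon\beta R^2$$

on all instances with $m$ samples. Replacing $\phi(t)$, $y$, $w$ by $\phi(Rt)/(\beta R)$, $y/(\beta R)$, $w/R$ shows that the values of $\beta$ and $R$ are immaterial.

Our lower bounds allow any *local oracle*. This means that the answer at $t$ depends only on the restriction of $\tilde g$ to an arbitrarily small neighborhood of $t$. It may include $\tilde g(t)$ and all existing derivatives of $\phi$ at $t$.

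### 3.2 The Main Result

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\min\{\varepsilon^{-1/2},\Lambda\}\le N(m,\varepsilon)\le C\min\{\varepsilon^{-1/2},\Lambda\},\qquad\Lambda=\frac{\log(m/\varepsilon)}{\log\left(2+\frac{\log m}{\log(1/\varepsilon)}\right)}.$$

*The lower bound holds for deterministic methods with any local oracle.*

In this model, therefore, the decision of LPOM to avoid derivatives costs at most a constant factor. Sections 4 and 5 prove the individual bounds, and Section 6 combines them.

## 4 Constructing Hard Instances

Our main lower bound is the following.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $T\ge1$ and $\tau\ge2$ be integers, and let $m\ge\tau^{C_1T}$. For every deterministic method that makes $T$ passes with a local oracle, there is an instance with $m$ samples on which*

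$$G(\hat w)-G(w^*)\ge\frac{e^{-6T/\tau}}{20000\,\tau^2}\,\beta R^2.\tag{3}$$

*The activation is piecewise linear with slopes in $[1/2,\beta]$, where $\beta=769\tau^2$. The data depend only on $m,T,\tau$, and $A$ contains an all-one bias column.*

Taking $\tau=T\ge2$ matches (2). The hard activation maps onto $\mathbb R$, so the entries of $A$ and $y$ are legitimate activation values.

We will produce two instances with the same data and the same answers. If the slopes of $\phi$ are at least $1/2$, then $G(w)-G(w^*)\ge\frac14\|A(w-w^*)\|^2$. Hence, if the two minimizers are $w^*$ and $\bar w^*$, the common output has error at least

$$\tfrac1{16}\|A(w^*-\bar w^*)\|^2\tag{4}$$

on one of the two instances.

The idea of the construction is as follows. The weights are indexed by the edges of a graph, and the minimizer is supported on a path. Each node assigns to every sample in its group one of $K=\Theta(T)$ widely separated scales. The behavior of $\phi$ at those scales determines how the path leaves the node. A method that does not know the node cannot afford to examine all the scales. So it advances one node per pass, as in pointer chasing [16]. The observation that a loss can behave almost independently at separated scales also appears in [14], in connection with sparsification.

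We fix the parameters

$$q=1-1/\tau,\quad\kappa=384\tau^2,\quad\rho=16\kappa,\quad K=4096T,\quad P=10T,\quad L=2T,$$

and put $f_l=\sum_{i=l}^Lq^i$.

### 4.1 Two Tools

The first tool changes $\phi$ at one scale and leaves $\tilde g$ unchanged elsewhere.

**Lemma 1.** *There is a piecewise quadratic $C^1$ function $\eta$, supported in a compact subset of $[1/2,\rho/2)$, with $\eta'(1)=1$ and $-1/(2\kappa)\le\eta''\le2$.*

*Proof.* Let $\eta'$ interpolate linearly between

$$(\tfrac12,0),\quad(1,1),\quad(2\kappa+1,0),\quad(4\kappa+\tfrac32,-\tfrac12),\quad(6\kappa+2,0),$$

and let it vanish elsewhere. The positive and negative triangles both have area $\kappa+1/4$. So the primitive that vanishes at $0$ is supported in $[1/2,6\kappa+2]$. The nonzero slopes of $\eta'$ are $2$, $-1/(2\kappa)$, and $\pm1/(4\kappa+1)$. □

The second tool compensates exactly for samples that have already been examined. Its proof uses the fourth moment method [17]. All expectations are uniform averages.

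**Lemma 2.** *Let $(\sigma_e)$ be 6-wise independent uniform signs on a finite set $\Omega$. Let $e'\ne e''$, and let $F\subset\Omega$ satisfy $|F|\le|\Omega|/96$. Then there is $p:\Omega\to[0,96]$, supported in $\{\sigma_{e'}=1,\sigma_{e''}=-1\}\setminus F$, such that $\mathbb Ep=1$ and $\mathbb E[p\sigma_e]=0$ for all $e\notin\{e',e''\}$.*

*Proof.* Condition on $\Omega'=\{\sigma_{e'}=1,\sigma_{e''}=-1\}$, which has probability $1/4$. The vector $\xi$ of the other signs is then 4-wise independent and uniform, and $F$ has probability at most $1/24$.

Let $\mathcal P$ be the nonempty polytope of probability densities on $\Omega'$ that are bounded by $24$ and vanish on $F$. Suppose that no $p\in\mathcal P$ has $\mathbb E[p\xi]=0$. By separation, there is a unit vector $\theta$ such that $Z=\langle\theta,\xi\rangle$ satisfies $\mathbb E[pZ]>0$ for all $p\in\mathcal P$.

We have $\mathbb EZ=0$, $\mathbb EZ^2=1$, and $\mathbb EZ^4\le3$. Hölder's inequality gives $\mathbb E|Z|\ge3^{-1/2}$. By the Cauchy–Schwarz inequality, $\Pr(Z<0)\ge(\mathbb E|Z|/2)^2\ge1/12$. So the uniform density on $\{Z<0\}\setminus F$ belongs to $\mathcal P$, which is a contradiction.

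Thus some $p\in\mathcal P$ has $\mathbb E[p\xi]=0$. Multiply it by $4$ and extend it by zero to $\Omega$. □

### 4.2 Constructing the Data

**Scales.** Let $Q=\sum_{s=0}^{K-1}\rho^{2s}$. Fix a map $s:\mathbb Z_Q\to\{0,\dots,K-1\}$ that takes each value $s$ exactly $\rho^{2s}$ times. Put $\alpha(i)=K^{-1/2}\rho^{-s(i)}$. For each scale $s$,

$$\sum_{i:\,s(i)=s}\alpha(i)^2=1/K.\tag{5}$$

**The graph.** The nodes are the pairs $(\gamma,z)\in\{1,\dots,P\}\times\mathbb Z_Q$. We call $\gamma$ the *group* of the node. Every two nodes in different groups are joined by an edge.

Give the edges 6-wise independent uniform signs $\sigma_e$ by the standard polynomial construction (see [18]). That is, identify the edges with distinct elements of the smallest sufficiently large field of characteristic two. Then take one bit of the value at $e$ of a random polynomial of degree at most five. The sample space $\Omega_0$ has size at most $(PQ)^{12}$.

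Since $Q\le\rho^{2K}$ and $\rho\le\tau^{15}$, we have $4PQ|\Omega_0|\le\tau^{C_1T}$ for a suitable absolute constant $C_1$. Let $\Omega$ be a disjoint union of copies of $\Omega_0$, with the number of copies chosen so that $J=PQ|\Omega|$ satisfies

$$4J\le m\le8J.$$

**The matrix.** Define a matrix $B$ with $J$ rows $j=(\gamma,i,\omega)\in\{1,\dots,P\}\times\mathbb Z_Q\times\Omega$ and one column per edge:

$$B_{je}=\begin{cases}\alpha(i-z)\,\sigma_e(\omega)/\sqrt{2|\Omega|},&\text{if $e$ has an endpoint $(\gamma,z)$ in group $\gamma$},\\0,&\text{otherwise}.\end{cases}$$

The columns are orthogonal by pairwise independence. Each of the two endpoints contributes $1/2$ to the squared norm of a column. Hence $B^TB=I$.

Enumerate the rows and give them the offsets $o_j=3\rho,6\rho,\dots,3J\rho$. Fix an edge $e_0=\{v_0,v_1\}$. For each $j$ and each pair of signs $a,b\in\{\pm1\}$, create a sample with

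$$\text{row of }A:\ (aB_j,\ bo_j,\ 1),\qquad\text{entry of }y:\ af_0B_{je_0}+bo_j.$$

The remaining $m-4J$ samples have row $(0,0,1)$ and label $0$. Finally, set

$$w^0=(0,1,0),\qquad\beta=769\tau^2,\qquad R^2=4\sum_{l=0}^Lq^{2l}.$$

**The activations.** Call a function $h$ *admissible* if it is even, $C^1$, piecewise quadratic, compactly supported in $(-\rho,\rho)$, and satisfies $-1/2\le h''\le2\kappa$. We use $\phi=\tilde g'$ with

$$\tilde g(t)=\frac{t^2}2+\sum_j\big(h_j(t-o_j)+h_j(t+o_j)\big),\tag{6}$$

where every $h_j$ is admissible. The perturbations have disjoint supports that avoid $0$. So $\tilde g(0)=\phi(0)=0$, and the slopes of $\phi$ lie in $[1/2,\beta]$.

**Lemma 3.** *Suppose that $\|x\|<\rho$ and*

$$x+\sum_jh_j'\big((Bx)_j\big)B_j^T=f_0\mathbf 1_{e_0}.\tag{7}$$

*Then $(x,1,0)$ minimizes $G$.*

*Proof.* Put $r_j=(Bx)_j+h_j'((Bx)_j)-f_0B_{je_0}$. We have $|(Bx)_j|<\rho$, and $h_j'$ is odd. So the residual $\phi(Aw)-y$ at $w=(x,1,0)$ equals $ar_j$ on sample $(j,a,b)$. It vanishes on the remaining samples. Summing over the signs gives $\nabla G(w)=(4B^Tr,0,0)$, which is zero by (7). □

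### 4.3 Constructing One Link

A *path* is a sequence of nodes $v_0,v_1,\dots,v_{L+1}$ in distinct groups that starts with the fixed edge $e_0$. Its edges are $e_l=\{v_l,v_{l+1}\}$. We want (7) to hold at

$$x^*=\sum_{l=0}^Lq^l\mathbf 1_{e_l}.\tag{8}$$

For $l\ge1$ and $0\le s<K$, define

$$\delta_l=q^{l-1}-q^l,\qquad t_{l,s}=\frac{\delta_l\,\rho^{-s}}{\sqrt{2K|\Omega|}},\qquad I_{l,s}=\Big[\frac{t_{l,s}}2,\frac{\rho\,t_{l,s}}2\Big).$$

For fixed $l$, the windows $I_{l,s}$ are disjoint subsets of $(0,\rho)$.

Fix $l$ and a set $\mathcal Q$ of queries. We use three definitions.

- Row $j$ is *probed at scale $s$* if $\big||t|-o_j\big|\in I_{l,s}$ for some $t\in\mathcal Q$.
- A triple $(\gamma,i,s)$ is *spoiled* if more than $|\Omega|/96$ of the rows $(\gamma,i,\omega)$ are probed at scale $s$.
- For a node $v=(\gamma,z)$, let $U(v)$ be the set of $i$ such that $(\gamma,i,s(i-z))$ is not spoiled. The node is *$(l,\mathcal Q)$-fresh* if

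$$S(v):=\sum_{i\in U(v)}\alpha(i-z)^2\ge\tfrac12.$$

**Lemma 4.** *If $|\mathcal Q|\le mT$, then there is an $(l,\mathcal Q)$-fresh node outside any given set of at most $P/2$ groups.*

*Proof.* A query probes at most one row, at no more than one scale. So at most $96mT/|\Omega|\le768PQT$ triples are spoiled. By (5), each spoiled triple contributes exactly $1/K$ to $\sum_v(1-S(v))$. This sum is therefore at most $3PQ/16$. Hence at most $3/8$ of the $PQ$ nodes are not fresh. The excluded groups contain at most half of the nodes. □

The next lemma lets the path leave a fresh node in any direction without changing an earlier answer.

**Lemma 5.** *Let $1\le l\le L$. Let $v_{l-1},v_l,v_{l+1}$ lie in distinct groups, and let $v_l=(\gamma,z)$ be $(l,\mathcal Q)$-fresh. Then there are admissible functions $h_j$, for the rows of group $\gamma$, with two properties.*

*(a) Their terms in (6) vanish near every point of $\mathcal Q$.*

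*(b) For every path that has these three nodes in these positions,*

$$\sum_{j\text{ in group }\gamma}h_j'\big((Bx^*)_j\big)B_j^T=f_l\,(\mathbf 1_{e_{l-1}}-\mathbf 1_{e_l}).\tag{9}$$

*Proof.* For $i\in U(v_l)$, let $F_i$ be the set of $\omega$ such that $(\gamma,i,\omega)$ is probed at scale $s(i-z)$. Apply Lemma 2 with $e'=e_{l-1}$, $e''=e_l$, and $F=F_i$ to obtain $p_i$. For the other $i$, put $p_i=0$.

Let $\lambda=2f_l/(\delta_lS(v_l))$. Since $f_l\le\tau q^l$ and $\delta_l=q^{l-1}/\tau$, we have $\lambda\le4\tau^2$. For $j=(\gamma,i,\omega)$, write $t_j=t_{l,s(i-z)}$ and set

$$h_j(t)=\lambda\,p_i(\omega)\,t_j^2\,\eta(|t|/t_j).$$

As $0\le\lambda p_i\le\kappa$, Lemma 1 shows that $h_j$ is admissible. Its support lies in $\{t:|t|\in I_{l,s(i-z)}\}$, and $h_j=0$ if row $j$ is probed at that scale. This proves (a).

The only path edges that meet group $\gamma$ are $e_{l-1}$ and $e_l$. If $h_j\ne0$, their signs at $\omega$ are $+1$ and $-1$, respectively. Then

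$$(Bx^*)_j=\frac{\alpha(i-z)\delta_l}{\sqrt{2|\Omega|}}=t_j,\qquad h_j'(t_j)=\lambda p_i(\omega)t_j.$$

For an edge $e$ with an endpoint $(\gamma,z')$, coordinate $e$ of the left side of (9) is therefore

$$\frac{\lambda\delta_l}2\sum_{i\in U(v_l)}\alpha(i-z)\,\alpha(i-z')\,\mathbb E[p_i\sigma_e].$$

This equals $f_l$ for $e=e_{l-1}$, equals $-f_l$ for $e=e_l$, and vanishes otherwise. The coordinates of edges that do not meet group $\gamma$ also vanish. This proves (b). □

### 4.4 Answering the Queries

Let $\mathcal Q_l$ be the set of queries in the first $\min\{l,T\}$ passes. Since $\mathcal Q_0$ is empty, $v_1$ is $(1,\mathcal Q_0)$-fresh. The adversary follows Algorithm 1.

> **Algorithm 1** Building the activation
>
> Start with $h_j=0$ for all $j$.
>
> **for** $l=1$ to $L$ **do**
>
> 1. If $l\le T$, read the queries of pass $l$.
> 2. Choose an $(l+1,\mathcal Q_l)$-fresh node $v_{l+1}$ in an unused group.
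> 3. Define $h_j$ on the group of $v_l$ by Lemma 5, with $\mathcal Q=\mathcal Q_{l-1}$.
> 4. If $l\le T$, answer pass $l$ using the current function (6).
>
> **end for**

*Proof of Theorem 2.* Run iterations $1,\dots,T$ once. From the resulting state, run iterations $T+1,\dots,2T$ twice. In the second run, also avoid the groups chosen in the first. At most $3T+2\le P/2$ groups are used altogether, so Lemma 4 always supplies a node.

By Lemma 5(a), the iterations after $l$ leave $\tilde g$ unchanged near $\mathcal Q_l$. Thus both final activations are consistent with all the answers, and the method has the same output on both.

In either run, sum (9) over $l=1,\dots,L$. Since $f_l-f_{l+1}=q^l$ and $f_L=q^L$, the vector (8) satisfies (7). Also, $\|x^*\|\le\tau<\rho$. By Lemma 3, $w^*=(x^*,1,0)$ is a minimizer. Moreover, $\|A(w^*-w^0)\|=2\|x^*\|=R$. So both runs give valid instances.

The two paths share $e_0,\dots,e_T$ and no other edge. Since $R^2\le12\sum_{l=0}^{T-1}q^{2l}$, their minimizers satisfy

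$$\|A(w^*-\bar w^*)\|^2=8\sum_{l=T+1}^{2T}q^{2l}\ge\tfrac23\,q^{2T+2}R^2.$$

By (4), the error on one instance is at least $q^{2T+2}R^2/24$. Finally, $q^\tau\ge1/4$ gives $q^{2T+2}\ge e^{-6T/\tau}$, and $24\beta\le20000\tau^2$. This proves (3). □

### 4.5 Small Batches

For small $m$ we use a bisection argument. It is a smooth, single-activation version of the lower bound in [15], included for completeness.

**Lemma 6.** *There is an absolute constant $b\in(0,1)$ such that, for all $m\ge1$ and $T\ge0$, every deterministic $T$-pass method with a local oracle has error at least $b^{4T+2}\beta R^2/12$ on some instance with $m$ samples.*

*Proof.* Fix a smooth function $\chi$, supported in $[-1/2,1/2]$, with $\chi(t)=-t$ on $[-1/4,1/4]$. Choose $0<b\le1/8$ with $b|\chi''|\le1/2$. Let $A=I$, $y_j=w^0_j=4j$, $\beta=3/2$, and $R^2=m$. Start with $\tilde g(t)=t^2/2$.

For each $j$, maintain an interval $(z_j-r_j,z_j+r_j)$ that contains no answered query and on which $\phi(t)-y_j=t-z_j$. Initially $z_j=4j$ and $r_j=1$. A *shift* with sign $a$ adds $br_j^2\chi(a(t-z_j)/r_j)$ to $\tilde g$ and replaces $(z_j,r_j)$ by $(z_j+abr_j,\ br_j)$. It preserves the invariant and all earlier answers. The intervals are nested, and the slopes of $\phi$ stay in $[1/2,3/2]$.

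Process the queries one at a time. If a query $t$ lies in interval $j$, shift with a sign satisfying $a(t-z_j)\le0$ before answering. The new interval then excludes $t$.

After $mT$ queries, at least $m/2$ indices have $r_j\ge b^{2T}$. Form two instances by shifting every interval once more, either all with $a=1$ or all with $a=-1$. In each, the vector of centers is the minimizer and lies within $R$ of $w^0$. The squared distance between the two minimizers is at least $2mb^{4T+2}$. Now apply (4). □

## 5 Solving the Weight Subproblem in Few Passes

We treat the more general problem

$$\min_{u\in\mathbb R^m}\ \Phi(u)=\sum_{j=1}^mg_j(u_j)+\psi(u).\tag{10}$$

Here $\psi$ is a known closed convex function, and each $\phi_j=g_j'$ is non-decreasing and $\beta$-Lipschitz. We are given $u^0\in\operatorname{dom}\psi$ within distance $R$ of a minimizer $u^*$. Problem (1) is the case $g_j=\tilde g$, with $\psi(u)=-\langle y,u\rangle$ on the range of $A$ and $\psi=+\infty$ elsewhere.

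We restrict $\psi$ to the box $\|u-u^0\|_\infty\le R$. This does not change the minimum.

### 5.1 Maintaining an Upper Model

Fix $\nu\ge12$ and put $r_s=4R\nu^{-s}$. Each coordinate $j$ has a *depth* $n_j$ and markers $b_{j,0},\dots,b_{j,n_j}$. To *refresh level $s$* means to set $b_{j,s}$ to the current $u_j$ and to evaluate $\phi_j$ at $b_{j,s}\pm r_s$. We will maintain

$$|u_j-b_{j,s}|\le r_s/2\qquad(0\le s\le n_j).\tag{11}$$

Thus each of these levels supplies, on each side of $u_j$, an evaluated point at a distance between $r_s/2$ and $3r_s/2$. The two points of level $0$ enclose the $j$-th side of the box.

For $t>u_j$, let $\bar\phi_j(t)$ be the value of $\phi_j$ at the smallest evaluated point that is at least $t$. For $t<u_j$, use the largest evaluated point that is at most $t$. Define

$$M_j(t)=\int_{u_j}^t\bar\phi_j .$$

On the box, $M_j$ is convex and piecewise linear, and $M_j(t)\ge g_j(t)-g_j(u_j)$.

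Algorithm 2 minimizes this model and moves half-way to the minimizer. The half step lets the decrease of $\Phi$ pay for the unknown curvature near the new point. Coarse levels are refreshed on the familiar schedule of a binary counter. For problem (1), step 1 is a linear program.

> **Algorithm 2** Solving problem (10)
>
> Set $u=u^0$ and $n_j=n^0:=\lceil\log(144m)/(2\log\nu)\rceil$. Refresh levels $0,\dots,n^0$ of every coordinate.
>
> **repeat**
>
> 1. Compute $v\in\operatorname{argmin}_v\ \sum_jM_j(v_j)+\psi(v)$.
> 2. Put $d_j=|v_j-u_j|/2$, and replace $u$ by $(u+v)/2$.
> 3. For each $j$, let $\ell_j$ be the largest $s\le n_j$ with $d_j\le r_s$. Call $\ell_j$ the *level of the move*.
> 4. Set $n_j=\ell_j+2$. Refresh levels $\ell_j$, $\ell_j+1$, and $\ell_j+2$.
> 5. Suppose that this is the $a$-th move of level $\ell_j$ in coordinate $j$, and that $2^i$ is the largest power of two dividing $a$. Refresh level $\ell_j-1-i$ if it is nonnegative.

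Each iteration evaluates each $\phi_j$ at most eight times.

**Lemma 7.** *Algorithm 2 maintains (11).*

*Proof.* Fix a coordinate and a level $s$ no larger than its current depth.

Suppose that some move had level at most $s$, and let $\ell$ be the level of the last such move. If $\ell+2<s$, this move left the depth below $s$. A further move must then have followed, and its level was also below $s$, which is a contradiction. So $\ell\le s\le\ell+2$, and the move refreshed level $s$. If no move had level at most $s$, then $s\le n^0$, and level $s$ was refreshed initially.

In both cases, all moves since the latest refresh of level $s$ have level greater than $s$. Among any $2^{i+1}$ consecutive positive integers, one is an odd multiple of $2^i$. By step 5, fewer than $2^{i+1}$ of these moves have level $s+1+i$. Their total length is at most

$$\sum_{i\ge0}2^{i+1}r_{s+1+i}=\frac{2r_s}{\nu-2}\le\frac{r_s}2.\qquad\square$$

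### 5.2 Convergence Analysis

**Theorem 3.** *For problem (10) and any $\nu\ge12$, the $k$-th iterate of Algorithm 2 satisfies*

$$\Phi(u^k)-\Phi(u^*)\le\Big(1-\frac1{12\nu}\Big)^k\big(\Phi(u^0)-\Phi(u^*)+\beta R^2\big).$$

*It is computed in at most $\log m/\log\nu+6+8k$ passes, each of which evaluates every $\phi_j$ at most once.*

*Proof.* The count follows from $2(n^0+1)\le\log m/\log\nu+6$. For the rate, define

$$E_j(a,r)=g_j(a+r)+g_j(a-r)-2g_j(a)=\int(r-|t-a|)_+\,\phi_j'(t)\,dt.$$

This function is convex in $r$ and vanishes at $r=0$. Together with the integral formula, this gives three facts:

- (i) $E_j(a,\lambda r)\le\lambda E_j(a,r)$ for $0\le\lambda\le1$;
- (ii) $E_j(a',r')\le E_j(a,r)$ if $|a'-a|+r'\le r$;
- (iii) $0\le E_j(a,r)\le\beta r^2$.

Put

$$\Delta=\Phi(u)-\Phi(u^*),\qquad\mathcal E=\sum_jE_j(u_j,3r_{n_j}),\qquad\theta=\frac1{3\nu}.$$

Initially $\mathcal E\le\beta R^2$, by (iii) and the choice of $n^0$. We mark values after one iteration by $+$ and put $D=\Phi(u)-\Phi(u^+)$. We will show that $\Delta+\mathcal E$ contracts.

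*The objective.* Fix $j$ and put $r=3r_{n_j}/2$. For $0<a\le2R$, take the largest $s\le n_j$ with $a\le r_s/2$. By (11), some evaluated point lies in $[u_j+a,\ u_j+3r_s/2]$. The number $3r_s/2$ equals $r$ if $s=n_j$, and it is less than $3\nu a$ otherwise. Thus

$$\bar\phi_j(u_j+a)\le\phi_j\big(u_j+\max\{a/\theta,r\}\big).$$

If $\delta=u_j^*-u_j\ge0$, it follows that

$$\begin{aligned}M_j(u_j+\theta\delta)&\le\theta\int_0^\delta\phi_j(u_j+\max\{a,r\})\,da\\&\le\theta\big[g_j(u^*_j)-g_j(u_j)+r(\phi_j(u_j+r)-\phi_j(u_j))\big]\\&\le\theta\big[g_j(u^*_j)-g_j(u_j)+E_j(u_j,2r)\big].\end{aligned}$$

The final bound also holds for $\delta<0$, by reflection.

We have $\Phi(v)-\Phi(u)\le\sum_jM_j(v_j)+\psi(v)-\psi(u)$. Compare $v$ in step 1 first with $u$ and then with $u+\theta(u^*-u)$. Using the convexity of $\psi$, we obtain

$$\Phi(v)\le\Phi(u),\qquad\Phi(v)-\Phi(u)\le-\theta(\Delta-\mathcal E).$$

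The convexity of $\Phi$ then gives

$$D\ge\tfrac\theta2(\Delta-\mathcal E).\tag{12}$$

*The model error.* If $\ell_j=n_j$, then $d_j\le r_{n_j}$. By (i) and (ii),

$$E_j(u_j^+,3r_{\ell_j+2})\le\tfrac12E_j(u_j^+,2r_{n_j})\le\tfrac12E_j(u_j,3r_{n_j}).$$

If $\ell_j<n_j$, then $d_j>r_{\ell_j+1}$, and so $3r_{\ell_j+2}\le d_j/4$. By (i),

$$E_j(u_j^+,3r_{\ell_j+2})\le\tfrac14E_j(u_j^+,d_j).$$

Since $u^+$ is the midpoint of $u$ and $v$, and $\psi$ is convex,

$$\sum_jE_j(u_j^+,d_j)\le\Phi(u)+\Phi(v)-2\Phi(u^+)\le2D.$$

Hence $\mathcal E^+\le\mathcal E/2+D/2$. Combining this with (12),

$$\Delta^++\mathcal E^+\le\Delta-\frac D2+\frac{\mathcal E}2\le\Big(1-\frac\theta4\Big)\Delta+\Big(\frac12+\frac\theta4\Big)\mathcal E\le\Big(1-\frac\theta4\Big)(\Delta+\mathcal E).\qquad\square$$

## 6 Matching the Bounds

### 6.1 Proof of Theorem 1

Put $a=\log(1/\varepsilon)$ and $x=(\log m)/a$. Then $\Lambda=a(1+x)/\log(2+x)\ge a$. We may assume that $a\ge1$.

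*Upper bound.* By (2), $N=O(\varepsilon^{-1/2})$. Since $G(w^0)-G(w^*)\le\beta R^2/2$, Theorem 3 also gives

$$N(m,\varepsilon)\le\frac{\log m}{\log\nu}+6+8\Big\lceil12\nu\log\frac2\varepsilon\Big\rceil.$$

Take $\nu=12\sqrt{2+x}$. The first term is at most $2\Lambda$. The remaining terms are $O(\Lambda)$, because $\sqrt{2+x}\,\log(2+x)\le2(1+x)$.

*Lower bound.* Let $H=\min\{\varepsilon^{-1/2},\Lambda\}$. For small $\varepsilon$, Lemma 6 gives $N=\Omega(a)$. This suffices if $H\le3a$.

Now let $H>3a$. Then $x>1$, and therefore

$$H/a\le1+x,\qquad H\log(2+x)\le2\log m.\tag{13}$$

Let $T=\lfloor c_0H\rfloor$, where $c_0\le\min\{1/12,1/(4C_1)\}$ is a small absolute constant. We have $T\ge2$ if $\varepsilon_0$ is small enough.

By (13), every integer $\tau$ with $2\le\tau\le(2+x)^2$ satisfies $\tau^{C_1T}\le m$. It remains to find such a $\tau$ for which the right side of (3) exceeds $\varepsilon\beta R^2$.

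- If $H\le\varepsilon^{-1/8}$, take $\tau=\max\{2,\lceil12T/a\rceil\}$. Then $\tau\le H/a+1\le\min\{2+x,\,2\varepsilon^{-1/8}\}$ and $e^{-6T/\tau}\ge\varepsilon^{1/2}$. The coefficient in (3) is at least $\varepsilon^{3/4}/80000$, which exceeds $\varepsilon$ for small $\varepsilon$.
- If $H>\varepsilon^{-1/8}$, take $\tau=T$. For small $\varepsilon$ we have $a\le\sqrt H$, so (13) gives $\tau\le H\le(2+x)^2$. The coefficient in (3) is at least $e^{-6}\varepsilon/(20000c_0^2)$, which exceeds $\varepsilon$ for small $c_0$.

In both cases $N\ge T+1\ge c_0H$. □

### 6.2 Discussions

Theorem 2 also applies outside LPOM. In the variable $u=Aw$, its objective is a separable function on a known subspace, with condition number $O(\tau^2)$. One gradient evaluation costs one pass. So, in sufficiently large dimension, the classical deterministic lower bound of order $k^{-2}$ persists for separable functions under fully known linear constraints.

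The results have three limitations. First, the hard activation depends on the method, so the lower bounds say nothing about a solver tailored to a known function such as ReLU. Second, only passes are counted. Algorithm 2 solves linear programs, so it need not run faster than the solver of [1], and the constant $C_1$ is large. Third, the adversary chooses the path after seeing the queries of each pass. Its proof covers neither randomized methods nor methods that make their $mT$ queries one at a time.

## 7 Conclusion

We have determined, up to absolute constants, how many passes a deterministic method needs to solve the LPOM weight subproblem with a black-box activation. The $O(\varepsilon^{-1/2})$ bound of Li et al. has the optimal order exactly when $\log m=\Omega(\varepsilon^{-1/2}\log(1/\varepsilon))$. When $m$ is polynomial in $1/\varepsilon$, the optimal order is $\log(1/\varepsilon)$. It remains open whether randomization changes the dependence on $m$, and whether the optimal number of passes can be attained with iterations as cheap as those of LPOM.

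## References

[1] J. Li, M. Xiao, C. Fang, Y. Dai, C. Xu, and Z. Lin, "Training neural networks by lifted proximal operator machines," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022.

[2] M. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems," in *Proc. AISTATS*, 2014.

[3] F. Gu, A. Askari, and L. El Ghaoui, "Fenchel lifted networks: A Lagrange relaxation of neural network training," in *Proc. AISTATS*, 2020.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, 2009.

[5] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[7] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

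[8] Y. Arjevani and O. Shamir, "Oracle complexity of second-order methods for finite-sum problems," in *Proc. ICML*, 2017.

[9] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, 2021.

[10] R. R. Meyer, "Two-segment separable programming," *Management Science*, 1979.

[11] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM*, 1990.

[12] S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints," *SIAM Journal on Optimization*, 2016.

[13] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," in *Proc. SODA*, 2019.

[14] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying generalized linear models," in *Proc. STOC*, 2024. arXiv:2311.18145.

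[15] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," in *Proc. NeurIPS*, 2022. arXiv:2208.03811.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, 1993.

[17] B. Berger, "The fourth moment method," *SIAM Journal on Computing*, 1997.

[18] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *Journal of Algorithms*, 1986.
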